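# The Particle Cost of Optimal Variance Control for Importance Weighted Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal control variates for the score function gradient of the $K$-particle importance weighted bound are intractable, and the OVIS estimator approximates them with $S$ auxiliary particles. We ask how large $S$ must be. Suppose the score has constant norm and its Fisher matrix has effective rank much larger than $(K+S)^2$. We prove that a symmetrized form of OVIS then has at most $(1+o(1))K/(K+S-1)$ times the variance of the $K$-particle estimator with exactly optimal scalar control variates. The bound is uniform over all generative models with square-integrable log weights, whatever their effective sample size. In this regime one auxiliary particle matches the optimum, using an unbiased closed-form estimator. For uniform Bernoulli proposals of dimension $D\to\infty$, no unbiased estimator that sees only $K+S$ i.i.d. particles and their weights has a smaller limiting worst-case factor. With $S=0$, the worst-case factor of every such estimator is at least exponential in $D$.

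## 1 Introduction

The importance weighted bound (IWAE) [2] tightens the evidence lower bound by using $K$ particles. When the latent variables cannot be reparameterized, its gradient is estimated with the score function and one control variate per particle [3]. The choice of control variates decides whether additional particles help or hurt the inference network [1, 4, 5].

Liévin et al. [1] posed the problem of choosing them to minimize the variance. The solution involves expectations under the model, so they proposed two approximations. The first, $\mathrm{OVIS}_{\mathrm{MC}}$, estimates these expectations with $S$ auxiliary particles. The second, $\mathrm{OVIS}_{\sim}$, uses none and interpolates between formulas for high and low effective sample size (ESS). Its low-ESS form is biased. They examined the resulting trade-off in the particle budget empirically.

We ask what knowledge of the optimal control variates is worth, measured in particles. How many auxiliary particles does an unbiased estimator need in order to do as well as an oracle that knows the model? For high-dimensional scores of constant norm, one is enough. We show the following.

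1. Symmetrizing $\mathrm{OVIS}_{\mathrm{MC}}$ with $S=1$ gives an unbiased estimator that has no tuning parameter and takes $\mathcal O(K)$ operations on the weights.
2. For scores of constant norm and effective rank much larger than $(K+S)^2$, the symmetrized estimator has at most $(1+o(1))K/(K+S-1)$ times the oracle variance. The only assumption on the generative model is that the log weights are square-integrable. Under fourth-moment conditions, the result extends to scores whose norm concentrates.
3. For uniform Bernoulli proposals of growing dimension, this factor is minimax among unbiased estimators based on i.i.d. particles and their weights. Without an auxiliary particle, the minimax factor diverges.

## 2 Estimating the Gradient of the Importance Weighted Bound

**Score function estimator.** Fix a data point $x$, a proposal $q=q_\phi(\cdot\mid x)$ and $K\ge2$. Particles $z_1,z_2,\dots$ are i.i.d. from $q$. Their weights and scores are
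$$w_k=w(z_k)=\frac{p_\theta(x,z_k)}{q(z_k)},\qquad h_k=h(z_k)=\nabla_\phi\log q_\phi(z_k\mid x),\qquad \mathbb E h_k=0 .$$
A *model* is any positive function $w$ with $\mathbb E(\log w)^2<\infty$. We write $W_J=\sum_{j\in J}w_j$. The Euclidean norm is $|\cdot|$, the $L^2$ norm is $\|\cdot\|$, and $\mathbb E_k$ integrates out $z_k$.

Fix $\beta\in[0,1]$. For a set $J$ of $K-1$ indices, define
$$d(z;z_J)=\log\frac{w(z)+W_J}{K}-\beta\,\frac{w(z)}{w(z)+W_J}.$$
Let $d_k=d(z_k;z_{-k})$, where $z_{-k}$ lists the other members of $z_1,\dots,z_K$. The quantity to estimate is
$$\mu=\mathbb E\sum_{k=1}^K d_kh_k. \tag{1}$$
The parameter $\beta$ covers three cases from [1]:

- For $\beta=1$, $\mu$ is the IWAE gradient $\nabla_\phi\mathcal L_K$.
- For $\beta=1-\alpha$ and weights $w^{1-\alpha}$, it is $1-\alpha$ times the gradient of the importance weighted Rényi bound.
- For $\beta=1-\gamma$, it is the mean of $\mathrm{OVIS}_{\sim}(\gamma)$.

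**Optimal variance.** Let $V(G)=\mathbb E|G-\mathbb EG|^2$. Our benchmark is
$$V^\star=\inf_{c_1,\dots,c_K}V\Big(\sum_{k=1}^K\big(d_k-c_k(z_{-k})\big)h_k\Big). \tag{2}$$
The infimum is over all square-integrable scalar functions, which may depend on the model. This is the optimization problem of [1] before any approximation, so it includes the cross terms between particles. We also write
$$\delta_k=d_k-\mathbb E_kd_k,\qquad \sigma^2=\mathbb E\delta_1^2 .$$

**Auxiliary particles.** Given $N=K+S$ particles with $S\ge1$, the estimator $\mathrm{OVIS}_{\mathrm{MC}}$ is
$$g_{\mathrm{MC}}=\sum_{k=1}^K\Big(d_k-\frac1S\sum_{l=K+1}^N d(z_l;z_{-k})\Big)h_k. \tag{3}$$

## 3 Symmetrizing the Auxiliary Particles

**The estimator.** Any $S$ of the $N$ particles could serve as the auxiliary ones. For $k\ne l$, let $T_{kl}$ be the average of
$$d(z_k;z_J)-d(z_l;z_J)$$
over all $(K-1)$-subsets $J$ of $\{1,\dots,N\}\setminus\{k,l\}$, and let $T_{kk}=0$. Averaging (3) over all orderings of the particles gives
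$$\hat g=\sum_{k=1}^Na_kh_k,\qquad a_k=\frac{K}{N(N-1)}\sum_{l=1}^N T_{kl}. \tag{4}$$
Thus $\mathbb E\hat g=\mu$, and $V(\hat g)\le V(g_{\mathrm{MC}})$ by Jensen's inequality. When $q$ is the posterior, $\hat g$ is identically zero.

**One auxiliary particle.** Let $N=K+1$ and $u_k=w_k/\sum_{l=1}^Nw_l$. Then (cf. Appendix A)
$$a_k=\frac1N\sum_{l=1}^N\log\frac{1-u_l}{1-u_k}+\frac\beta N\Big(1-u_k\sum_{l\ne k}\frac1{1-u_l}\Big). \tag{5}$$
All $N$ prefactors can be computed in $\mathcal O(K)$ operations. For $\beta=1$ and a fixed model with bounded log weights and scores, Appendix A also shows that $V(\hat g)=\mathcal O(K^{-3})$. This is the rate behind the $\sqrt K$ signal-to-noise ratio of [1].

**The diagonal terms.** The simplifications made in [1] treat the scores as orthogonal vectors of equal length. They reduce the problem to minimizing $\sum_k\mathbb E(d_k-c_k)^2$. The minimum is $K\sigma^2$, while the prefactors in (3) give $(1+1/S)K\sigma^2$. Symmetrization removes the whole excess already at $S=1$.

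**Lemma 1.** *For every model and every $N>K$,*
$$\sum_{k=1}^N\mathbb Ea_k^2\le\frac{K}{N-1}\,K\sigma^2 .$$

*Proof.* Put $t_k=N^{-1}\sum_lT_{kl}$, so that $a_k=Kt_k/(N-1)$. Since $T$ is antisymmetric, $\sum_kt_k=0$ and
$$0\le\sum_{k,l}(T_{kl}-t_k+t_l)^2=\sum_{k,l}T_{kl}^2-2N\sum_kt_k^2 .$$
Each difference averaged in $T_{kl}$ has second moment $2\sigma^2$, so $\mathbb ET_{kl}^2\le2\sigma^2$. Hence $\mathbb E\sum_kt_k^2\le(N-1)\sigma^2$. ∎

## 4 Comparison with the Optimal Control Variate

We now restore the cross terms. Multiplying $h$ by a constant does not change a ratio of variances, so we may normalize it. Let $\lambda$ be the largest eigenvalue of the normalized Fisher matrix $\mathbb E[hh^\top]$. If $\mathbb E|h|^2=1$, then $1/\lambda$ is its *effective rank*.

**Theorem 2.** *There is a numerical constant $C$ with the following property. Suppose that $\rho\le|h|^2\le1$ almost surely, that $N>K$, and that $\varepsilon:=CN\sqrt\lambda<\rho$. Then, for every model and every $\beta\in[0,1]$,*
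$$V(\hat g)\le\frac{K}{N-1}\cdot\frac{1+\varepsilon}{\rho-\varepsilon}\;V^\star .$$

For scores of constant norm and $S=1$, this gives $V(\hat g)\le(1+\mathcal O(K\sqrt\lambda))V^\star$ as $K\sqrt\lambda\to0$. The error term does not involve the model. The weights may have infinite variance, and the ESS may take any value.

**Why the cross terms do no harm.** A small $\lambda$ does not make the cross terms negligible. The variance can be dominated by a rare set of particles whose scores all point in the same direction. The proof (Appendix B) therefore compares the cross terms of the two estimators.

Up to a small error, the cross term of a pair of particles is a number $X$ that no control variate can change. A Laplace representation of the logarithm shows that $X\ge0$. It also shows that symmetrization multiplies the total cross term by at most $K(K-1)/(N(N-1))$. This is smaller than the factor for the diagonal terms in Lemma 1.

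**Unbounded scores.** Gaussian proposals do not satisfy the assumption of Theorem 2. They are covered by the next result, at the price of a model-dependent constant (Appendix C).

**Proposition 3.** *Let $N>K$, $\mathbb E|h|^2=1$ and $\sigma>0$. Suppose that*
$$\varepsilon:=\frac{(\mathbb E\delta_1^4)^{1/2}}{\sigma^2}\Big(\sqrt{\operatorname{Var}|h|^2}+N\sqrt\lambda\Big)\le\frac14 .$$
*Then*
$$V(\hat g)\le\frac K{N-1}\cdot\frac{1+4\varepsilon}{1-2\varepsilon}\;V^\star .$$

For the mean of an isotropic Gaussian in dimension $D$, we have $\operatorname{Var}|h|^2=2/D$ and $\lambda=1/D$.

**A condition on the dimension is needed.** Take a single uniform latent variable $z\in\{-1,1\}$, with $h=z$. Every centered function of $z_1,\dots,z_K$ is a combination of nonconstant monomials, so it has the form $\sum_kc_k(z_{-k})h_k$. Hence $V^\star=0$. But $\hat g$ vanishes when all particles coincide, so its variance is positive whenever $\mu\neq0$.

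## 5 Lower Bounds and the Particle Budget

Let $q$ be the factorized Bernoulli distribution on $\{-1,1\}^D$ with all logits zero. After normalization $h(z)=z/\sqrt D$, so $\rho=1$ and $\lambda=1/D$.

A *black-box estimator* is any measurable function $G$ of $(z_k,w_k)_{k\le N}$ and of independent randomness that has mean $\mu$ for every model. It may use full knowledge of $q$, and it need not be linear in the scores. Let $R_D(K,N)$ be the infimum of the numbers $R$ for which some black-box estimator satisfies $V(G)\le RV^\star$ for every model.

**Theorem 4.** *Let $N\ge K$, $2^D\ge2N$ and $\beta\in[0,1]$. Then*
$$\text{(a)}\quad R_D(K,N)\ge\frac K{N-1}\Big(1-\frac N{2^D}\Big),\qquad\qquad \text{(b)}\quad R_D(K,K)\ge\frac{2^D}{2K^2(4K)^K}-1 .$$

The proofs are in Appendix D. Part (a) uses models whose weights are nearly constant. Part (b) uses extreme models, in which a few states have much smaller weight than all others. It rules out a uniform guarantee for VIMCO, for $\mathrm{OVIS}_\sim$, and for every other $K$-particle black-box estimator. It does not describe their typical performance.

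**Corollary 5.** *For these Bernoulli proposals and fixed $K$ and $S$,*
$$\lim_{D\to\infty}R_D(K,K+S)=\begin{cases}\infty,&S=0,\\[4pt] \dfrac{K}{K+S-1},&S\ge1.\end{cases}$$
*For $S\ge1$ the limit is attained by $\hat g$, while the worst-case ratio of $\mathrm{OVIS}_{\mathrm{MC}}$ tends to $1+1/S$.*

The table evaluates these limiting ratios for the values of $K$ used for deep generative models in [1].

| | $S=1$ | $S=10$ | $S=50$ |
|---|---|---|---|
| $\mathrm{OVIS}_{\mathrm{MC}}$, any $K$ | 2 | 1.10 | 1.02 |
| $\hat g$, $K=5$ | 1 | 0.36 | 0.09 |
| $\hat g$, $K=10$ | 1 | 0.53 | 0.17 |
| $\hat g$, $K=50$ | 1 | 0.85 | 0.51 |

Both estimators evaluate $K+S$ weights. However, $\hat g$ also uses the scores of the auxiliary particles, and evaluating (4) directly involves $\binom NS$ subsets.

## 6 Related Work

The closest analysis is by Daudel, Tran and Zhang [5]. They prove the $\sqrt K$ signal-to-noise rate for high-ESS OVIS, find the asymptotically best deterministic control function in the VIMCO family, and construct variants with zero variance at the posterior. Their variance expansions are for a fixed model as $K\to\infty$ and assume more than eight moments of the tempered weights. Theorem 2 instead restricts the geometry of the scores. In return, it holds at finite $K$, is uniform over models, and competes with all scalar control variates. Zhao, Zhang and Wang [8] show that conditional-mean control variates can be arbitrarily far from optimal when parameters are shared, which is a reason to keep the cross terms in (2).

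Averaging over subsets is an established construction. Burroni et al. [9] apply U-statistics to importance weighted bounds and compare them with averages over disjoint batches. For $K=1$, formula (4) is the leave-one-out estimator [10], which Zhou et al. [11] compare with a value-function oracle as the batch grows. Subset averages with leave-out baselines are also used for pass@$K$ and max@$K$ objectives [12, 13]. For $\beta=0$, formula (4) has the form "include one minus leave one out" that Parmas et al. [14] use for order statistics. What we add to this construction is the uniform oracle inequality and the matching lower bounds.

Theorem 2 also applies to that estimator for max@$K$ with a square-integrable reward $r$. Take $\beta=0$ and $w=e^{r/\tau}$. Then $\tau d_k$ converges uniformly to $\max_{l\le K}r(z_l)$ as $\tau\to0$. The inequality passes to the limit because $\sqrt{V^\star}$ is an $L^2$ distance to a fixed subspace.

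For $S=1$ and $\beta=0$, Lemma 1 is an equality. It is then the formula for the mean of the jackknife variance estimate studied by Efron and Stein [6]. Its proof uses the least-squares fit of pairwise differences familiar from ranking [7]. Averaging over a random model in Theorem 4(a) follows Godambe and Joshi [15]. Part (b) is a quantitative use of Halmos's notion of the degree of a functional [16].

## 7 Conclusion

For scores of constant norm and sufficiently high effective rank, one symmetrized auxiliary particle matches the optimal scalar control variates up to a vanishing error, uniformly over models. For uniform Bernoulli proposals of growing dimension, that particle is necessary in the worst case, and Corollary 5 gives the exact value of each further one.

The benchmark throughout is the oracle with $K$ particles. The constant in Theorem 2 is large and has not been optimized, and the oracle comparison does not cover $N\gtrsim\lambda^{-1/2}$. We have not run training experiments.

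## References

[1] V. Liévin, A. Dittadi, A. Christensen, O. Winther. Optimal variance control of the score function gradient estimator for importance weighted bounds. NeurIPS, 2020.

[2] Y. Burda, R. Grosse, R. Salakhutdinov. Importance weighted autoencoders. ICLR, 2016.

[3] A. Mnih, D. Rezende. Variational inference for Monte Carlo objectives. ICML, 2016.

[4] T. Rainforth et al. Tighter variational bounds are not necessarily better. ICML, 2018.

[5] K. Daudel, M.-N. Tran, C. Zhang. Control variate design for score-function gradient estimators in importance-weighted variational inference. arXiv:2602.01412, 2026.

[6] B. Efron, C. Stein. The jackknife estimate of variance. Annals of Statistics, 1981.

[7] X. Jiang, L.-H. Lim, Y. Yao, Y. Ye. Statistical ranking and combinatorial Hodge theory. Mathematical Programming, 2011.

[8] Z. Zhao, S. Zhang, K. Wang. Variance-optimal control variates for learning with black-box feedback. arXiv:2610.04766, 2026.

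[9] J. Burroni, K. Takatsu, J. Domke, D. Sheldon. U-statistics for importance-weighted variational inference. TMLR, 2023.

[10] W. Kool, H. van Hoof, M. Welling. Buy 4 REINFORCE samples, get a baseline for free! ICLR workshop, 2019.

[11] H. Zhou et al. Demystifying group relative policy optimization: its policy gradient is a U-statistic. arXiv:2603.01162, 2026.

[12] C. Walder, D. Karkhanis. Pass@K policy optimization: solving harder reinforcement learning problems. NeurIPS, 2025.

[13] S. Takashiro et al. On advantage estimates for max@K policy gradients. arXiv:2606.06080, 2026.

[14] P. Parmas et al. OrderGrad: optimizing beyond the mean with order-statistic policy gradient estimation. arXiv:2606.06096, 2026.

[15] V. P. Godambe, V. M. Joshi. Admissibility and Bayes estimation in sampling finite populations I. Annals of Mathematical Statistics, 1965.

[16] P. R. Halmos. The theory of unbiased estimation. Annals of Mathematical Statistics, 1946.

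## A The Estimator with One Auxiliary Particle

When $N=K+1$, the only admissible $J$ is the complement of $\{k,l\}$. Therefore
$$T_{kl}=\log\frac{1-u_l}{1-u_k}-\beta\Big(\frac{u_k}{1-u_l}-\frac{u_l}{1-u_k}\Big).$$
Summing over $l\ne k$ and using $\sum_{l\ne k}u_l=1-u_k$ gives (5).

Now let $\beta=1$, and suppose that $\log w$ and $h$ are bounded. Then $u_k=\mathcal O(N^{-1})$ uniformly. Up to $\mathcal O(N^{-3})$, the two terms of (5) are
$$u_k-\frac1N+\frac12\Big(u_k^2-\frac1N\sum_lu_l^2\Big)\qquad\text{and}\qquad\frac1N-u_k .$$
With bars denoting averages over the $N$ particles, this gives
$$\hat g=\frac{\overline{w^2h}-\overline{w^2}\;\overline h}{2N\,\overline w^{\,2}}+\mathcal O(N^{-2}).$$
The fraction is $N^{-1}$ times a Lipschitz function of bounded sample means. Hence $V(\hat g)=\mathcal O(N^{-3})$.

## B Proof of Theorem 2

Here $C$ denotes a numerical constant that may change from line to line. Put
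$$\kappa=h_1^\top h_2,\qquad \Delta=(I-\mathbb E_1)(I-\mathbb E_2).$$
Then $|\kappa|\le1$, and $\Delta$ is an orthogonal projection in $L^2$. Since $\mathbb E(y^\top h)^2\le\lambda|y|^2$ for every fixed vector $y$,
$$\|U\kappa\|\le\sqrt\lambda\,\|U\|\quad\text{if $U$ is free of $z_1$ or free of $z_2$.} \tag{6}$$
The same fact and Cauchy–Schwarz give $|\mathbb E[Uh_1]|^2\le\lambda\|U\|^2$ for every $U\in L^2$. In particular,
$$|\mu|^2=K^2|\mathbb E[\delta_1h_1]|^2\le K^2\lambda\sigma^2. \tag{7}$$

### B.1 Reduction to the pair interaction

For $U,U'\in L^2$,
$$\big|\mathbb E[UU'\kappa]-\mathbb E[(\Delta U)(\Delta U')\kappa]\big|\le4\sqrt\lambda\,\|U\|\,\|U'\|. \tag{8}$$
Indeed, $U-\Delta U=\mathbb E_1U+\mathbb E_2(I-\mathbb E_1)U$, so (6) gives $\|(U-\Delta U)\kappa\|\le2\sqrt\lambda\|U\|$. Now write
$$UU'-(\Delta U)(\Delta U')=(U-\Delta U)U'+(\Delta U)(U'-\Delta U')$$
and apply Cauchy–Schwarz.

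### B.2 The logarithmic term

In the rest of this appendix, $J$ and $J'$ are $(K-2)$-subsets of $\{3,\dots,N\}$. Define
$$\Phi_J=\Delta\log(w_1+w_2+W_J),\qquad X=\mathbb E[\Phi_J^2\kappa].$$
The number $X$ does not depend on $J$. We claim that
$$0\le\mathbb E[\Phi_J\Phi_{J'}\kappa]\le X. \tag{9}$$

Let $\varphi(t)=\mathbb Ee^{-tw}$ and $e_t(z)=e^{-tw(z)}-\varphi(t)$. Frullani's identity $\log(y/x)=\int_0^\infty(e^{-tx}-e^{-ty})\,dt/t$ yields
$$\Phi_J=-\int_0^\infty e_t(z_1)\,e_t(z_2)\,e^{-tW_J}\,\frac{dt}t .$$
We have $|e_t|\le1$, and
$$\int_0^\infty|e_t(z_1)|\frac{dt}t\le|\log w_1|+\mathbb E|\log w|,$$
which is in $L^2$. This justifies Fubini's theorem above and in the next display. Since $z_1$ and $z_2$ are i.i.d.,
$$\mathbb E[\Phi_J\Phi_{J'}\kappa]=\int_0^\infty\!\!\int_0^\infty\big|\mathbb E[e_te_{t'}h]\big|^2\,\varphi(t+t')^{j}\,\big(\varphi(t)\varphi(t')\big)^{K-2-j}\,\frac{dt\,dt'}{tt'},$$
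where $j=|J\cap J'|$. The integrand is nonnegative. Two decreasing functions of $w$ have nonnegative covariance, so $\varphi(t)\varphi(t')\le\varphi(t+t')$. The integrand is therefore largest when $J=J'$, which proves (9).

### B.3 The normalized weight

Write $W=W_J$, $v(x,y)=x/(x+y+W)$ and $v=v(w_1,w_2)$. We claim that
$$\|\Delta v\|\le111\,\sigma,\qquad\|\kappa\,\Delta v\|\le111\sqrt\lambda\,\sigma. \tag{10}$$

Let $w_1',w_2'$ be fresh independent weights. Then $\Delta v$ is the expectation over $w_1',w_2'$ of
$$Q=v(w_1,w_2)-v(w_1',w_2)-v(w_1,w_2')+v(w_1',w_2').$$
For $i=1,2$ put
$$m_i=\max(w_i,w_i'),\qquad r_i=|w_i-w_i'|,\qquad\zeta_i=\frac{m_ir_i}{(m_i+W)^2}.$$

*Step 1: $|Q|\le4\max(\zeta_1,\zeta_2)$.* Choose $i$ with $m_i=\max(m_1,m_2)$.

Suppose $m_i\le W$. Since $|\partial_x\partial_yv|=|x-y-W|/(x+y+W)^3\le W^{-2}$, we get
$$|Q|\le r_1r_2/W^2\le m_ir_i/W^2\le4\zeta_i.$$

Suppose $m_i>W$. Direct subtraction shows that exchanging $w_i$ and $w_i'$ changes $v$ by at most $r_i/(m_i+W)$, whatever the other argument is. Hence $|Q|\le2r_i/(m_i+W)\le4\zeta_i$.

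*Step 2: $\mathbb E\zeta_1^2\le384\,\sigma^2$.* Sort $w_1,w_1',w_2$ as $\omega_1\le\omega_2\le\omega_3$. For $x\le y$, the function
$$\zeta(x,y)=\frac y{y+W}\cdot\frac{y-x}{y+W}$$
is nondecreasing in $y$ and nonincreasing in $x$. Thus $\zeta_1\le\zeta(\omega_1,\omega_3)$.

Let $f(x)$ be the prefactor $d$ of a particle of weight $x$ whose $K-1$ companions have total weight $\omega_2+W$. Since $\beta\le1$, we have $f'(x)\ge x/(x+\omega_2+W)^2$. Therefore
$$f(\omega_3)-f(\omega_1)\ge\frac{\omega_3^2-\omega_1^2}{2(\omega_3+\omega_2+W)^2}\ge\frac{\zeta(\omega_1,\omega_3)}8\ge\frac{\zeta_1}8 .$$
There are three ways to adjoin one of the three unsorted particles to $J$ and take the difference of $d$ between the other two. Call these differences $I_1,I_2,I_3$. Each has second moment $2\sigma^2$, and one of them equals $\pm(f(\omega_3)-f(\omega_1))$. So $\zeta_1^2\le64(I_1^2+I_2^2+I_3^2)$, which proves Step 2.

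By Jensen's inequality and symmetry, $\|\Delta v\|^2\le16\,\mathbb E(\zeta_1^2+\zeta_2^2)\le12288\,\sigma^2$. Moreover, $\zeta_1$ is free of $z_2$ and $\zeta_2$ is free of $z_1$. By (6), inserting $\kappa^2$ multiplies this bound by $\lambda$. This proves (10).

### B.4 Comparison of the variances

Let $d_{1,J}=d(z_1;z_{J\cup\{2\}})$ and $d_{2,J}=d(z_2;z_{J\cup\{1\}})$. Each $\Delta d_{i,J}$ has norm at most $\sigma$, and it differs from $\Phi_J$ by $\beta$ times a term satisfying (10). Thus $\|\Phi_J\|\le112\,\sigma$, and Cauchy–Schwarz gives
$$\big|\mathbb E[(\Delta d_{1,J})(\Delta d_{2,J'})\kappa]-\mathbb E[\Phi_J\Phi_{J'}\kappa]\big|\le C\sqrt\lambda\,\sigma^2. \tag{11}$$

*The oracle.* Let $b_k=d_k-c_k$ for $k\le K$, where $c_k\in L^2$ is free of $z_k$. We allow $c_k$ to depend on auxiliary particles. Then $\|b_k\|\ge\sigma$. Also $\Delta b_1=\Delta d_1$ and $\Delta b_2=\Delta d_2$, whatever the control variates are. By (8) and (11),
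$$\big|\mathbb E[b_1b_2\kappa]-X\big|\le C\sqrt\lambda\,\|b_1\|\,\|b_2\|.$$
The same holds for every pair. Summing over pairs, and using (7) and $\lambda\le1$, we obtain
$$\Big|V\Big(\sum_kb_kh_k\Big)-\sum_k\mathbb E\big[b_k^2|h_k|^2\big]-K(K-1)X\Big|\le CK\sqrt\lambda\sum_k\|b_k\|^2. \tag{12}$$
Choose the constant in $\varepsilon$ at least as large as this one. Since $|h_k|^2\ge\rho>\varepsilon$ and $\|b_k\|\ge\sigma$,
$$V^\star\ge(\rho-\varepsilon)K\sigma^2+K(K-1)X. \tag{13}$$

*The symmetrized estimator.* Up to a term free of $z_1$, the prefactor $a_1$ is $K/N$ times the average of $d(z_1;z_L)$ over all $(K-1)$-subsets $L$ of $\{2,\dots,N\}$. The projection $\Delta$ annihilates the terms with $2\notin L$. The remaining terms make up a fraction $(K-1)/(N-1)$ of the total. The same reasoning applies to $a_2$, so for $i=1,2$,
$$\Delta a_i=\pi\cdot\operatorname*{avg}_J\,\Delta d_{i,J},\qquad\pi=\frac{K(K-1)}{N(N-1)} .$$
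By (8), (9) and (11),
$$\mathbb E[a_1a_2\kappa]\le\pi^2\big(X+C\sqrt\lambda\,\sigma^2\big)+4\sqrt\lambda\;\mathbb Ea_1^2 .$$
There are $N(N-1)$ such cross terms. We bound the diagonal terms by Lemma 1 and $|h|\le1$. Using $X\ge0$ and $\pi\le K/(N-1)$, and enlarging the constant in $\varepsilon$ if necessary, we get
$$V(\hat g)\le\mathbb E|\hat g|^2\le\frac K{N-1}\Big[(1+\varepsilon)K\sigma^2+K(K-1)X\Big]. \tag{14}$$
Since $X\ge0$ and $(1+\varepsilon)/(\rho-\varepsilon)\ge1$, inequalities (13) and (14) prove the theorem. ∎

## C Proof of Proposition 3

Put $\chi=(\mathbb E\delta_1^4)^{1/2}/\sigma^2\ge1$ and $\eta^2=\operatorname{Var}|h|^2$, so that $\varepsilon=\chi(\eta+N\sqrt\lambda)$. The Fisher matrix has trace one, so $\mathbb E(h_1^\top h_2)^2\le\lambda$. Inequality (7) still holds.

*Upper bound.* Minkowski's inequality in (4) gives $(\mathbb Ea_k^4)^{1/2}\le4K^2\chi\sigma^2/N^2$. By Hölder's inequality and Lemma 1,
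$$\mathbb E|\hat g|^2\le\sum_k\mathbb Ea_k^2+\big(N\eta+N^2\sqrt\lambda\big)\frac{4K^2\chi\sigma^2}{N^2}\le\frac{K^2\sigma^2}{N-1}(1+4\varepsilon).$$

*Lower bound.* Let $g_0=\sum_{k\le K}\delta_kh_k$. The same use of Hölder's inequality gives $\mathbb E|g_0|^2\ge(1-\varepsilon)K\sigma^2$.

Every estimator in (2) has the form $g_0-Y$, where $Y=\sum_kc_kh_k$ and $c_k\in L^2$ is free of $z_k$. For $k\ne l$,
$$\big|\mathbb E[c_kc_lh_k^\top h_l]\big|=\Big|\mathbb E\big[(\mathbb E_l[c_kh_l])^\top\,\mathbb E_k[c_lh_k]\big]\Big|\le\lambda\|c_k\|\|c_l\| .$$
Hence $\mathbb E|Y|^2\ge(1-K\lambda)\sum_k\|c_k\|^2$, and $K\lambda\le\varepsilon^2\le1/16$.

Next, $\mathbb E[g_0^\top Y]=\sum_k\mathbb E[c_k\psi_k]$, where
$$\psi_k=\mathbb E_k\big[\delta_k(|h_k|^2-1)\big]+\sum_{l\ne k}\mathbb E_k\big[\delta_l\,h_k^\top h_l\big].$$
We have $\mathbb E[\delta_l^2|h_l|^2]\le(1+\chi\eta)\sigma^2$. Conditional Cauchy–Schwarz therefore gives
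$$\|\psi_k\|\le\eta\sigma+K\sqrt{\lambda(1+\chi\eta)}\,\sigma\le\sqrt{5/4}\;\varepsilon\sigma .$$
Completing the square,
$$2\,\mathbb E[g_0^\top Y]-\mathbb E|Y|^2\le\frac{\sum_k\|\psi_k\|^2}{1-K\lambda}\le\frac43\varepsilon^2K\sigma^2 .$$
Finally, $|\mu|^2\le\varepsilon^2K\sigma^2$ by (7). Thus $V^\star\ge(1-\varepsilon-\tfrac73\varepsilon^2)K\sigma^2\ge(1-2\varepsilon)K\sigma^2$. ∎

## D Proofs of the Lower Bounds

Let $n=2^D$, and write $h_B=\sum_{z\in B}h(z)$ for a set $B$ of states. The scores have norm one and sum to zero. A uniformly random set $B$ of $m$ states therefore satisfies
$$\mathbb E|h_B|^2=\frac{m(n-m)}{n-1}. \tag{15}$$
Let $G$ be a black-box estimator with $V(G)\le RV^\star$ for every model, where $R<\infty$.

### D.1 Theorem 4(a)

Draw a random model
$$\log w(z)=\epsilon\big(\xi(z)+\tau\xi_0\big),$$
where $\xi_0$ and all the $\xi(z)$ are independent standard Gaussians and $\epsilon,\tau>0$. Put
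$$\Lambda=\sum_z\xi(z)h(z),\qquad \bar\xi=\frac1n\sum_z\xi(z).$$
Let $\mathsf E$ denote expectation over both the model and the estimator's inputs.

As a function of the log weights, $d_1$ has bounded second derivatives. At equal weights, its derivative in $\log w_1$ is $s=1/K-\beta(K-1)/K^2>0$. A common rescaling of the weights leaves $\delta_k$ unchanged. Consequently,
$$\delta_k=\epsilon s\big(\xi(z_k)-\bar\xi\big)+\mathcal O\big(\epsilon^2\max_z\xi(z)^2\big),\qquad \mu=\frac{\epsilon sK}n\Lambda+\mathcal O\big(\epsilon^2\max_z\xi(z)^2\big).$$
We have $V^\star\le V(\sum_k\delta_kh_k)$, and the leading term of this sum has i.i.d. summands. Hence $\mathsf EV^\star\le\epsilon^2s^2K+\mathcal O(\epsilon^3)$. Since $\mathsf E|\Lambda|^2=n$, the variance bound and unbiasedness of $G$ give
$$\mathsf E|G|^2\le\epsilon^2s^2\Big(RK+\frac{K^2}n\Big)+\mathcal O(\epsilon^3),\qquad \mathsf E[G^\top\Lambda]=\mathsf E[\mu^\top\Lambda]=\epsilon sK+\mathcal O(\epsilon^2).$$

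Let $\hat\Lambda$ be the conditional mean of $\Lambda$ given the particles and their weights. It does not depend on $\epsilon$, and $\mathsf E[G^\top\Lambda]=\mathsf E[G^\top\hat\Lambda]$. Applying Cauchy–Schwarz and letting $\epsilon\to0$ gives
$$K^2\le\Big(RK+\frac{K^2}n\Big)\,\mathsf E|\hat\Lambda|^2. \tag{16}$$

Let $B$ be the set of distinct particles and $m=|B|\le N$. Outside $B$, the conditional means of $\xi(z)$ are zero. Given $B$, the conditional means on $B$ form a centered Gaussian vector with covariance
$$(I+\tau^2\mathbf 1\mathbf 1^\top)^{-1}=I-\frac{\tau^2}{1+m\tau^2}\mathbf 1\mathbf 1^\top .$$
Given $m$, the set $B$ is uniform. As $\tau\to\infty$, equation (15) yields
$$\mathsf E|\hat\Lambda|^2\to\mathsf E\Big[m-\frac{|h_B|^2}m\Big]=\frac n{n-1}\,\mathsf E[m-1]\le\frac{n(N-1)}{n-1}.$$
Substituting in (16), we find
$$R\ge\frac{K(n-1)}{n(N-1)}-\frac Kn=\frac K{N-1}\Big(1-\frac Nn\Big).\qquad∎$$

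### D.2 Theorem 4(b)

Let $N=K$. Averaging $G$ over its own randomness and over orderings of the particles preserves its mean and does not increase its variance. We may therefore take $G$ deterministic and symmetric.

For a set $A$ of states, let $w^A$ equal $1$ on $A$ and $e^M$ elsewhere. Write $\mathbb E^A$ for expectation in this model. We let $M\to\infty$ with $K$ and $n$ fixed. For a set $B$ of $K$ states and $A\subseteq B$, let $G(B,A)$ be the output in model $w^A$ when the particles are exactly the points of $B$.

If a sample misses a point of $B$, its data do not depend on whether that point belongs to $A$. Such samples cancel in an alternating sum, so
$$\sum_{A\subseteq B}(-1)^{|B\setminus A|}\,\mathbb E^AG=\frac{K!}{n^K}\sum_{A\subseteq B}(-1)^{|B\setminus A|}\,G(B,A).$$
The left side is the same for all unbiased estimators. We may therefore evaluate the right side with $\sum_kd_kh_k$ in place of $G$. For that estimator, $d_k=M+\mathcal O(1)$ if $A\ne B$, and $d_k=\mathcal O(1)$ if $A=B$. Moreover, $G(B,B)$ does not depend on $M$, because all observed weights equal one. It follows that
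$$\sum_{A\subsetneq B}(-1)^{|B\setminus A|}\,G(B,A)=-Mh_B+\mathcal O(1).$$
By Cauchy–Schwarz,
$$\sum_{A\subsetneq B}|G(B,A)|^2\ge2^{-K}M^2|h_B|^2-\mathcal O(M).$$
Multiply by $K!/n^K$ and sum over $B$. Using (15) and $n\ge2K$,
$$\sum_{|A|<K}\mathbb E^A|G|^2\ge\frac{M^2}{2^K}\cdot\frac{K!\binom nK}{n^K}\cdot\frac{K(n-K)}{n-1}-\mathcal O(M)\ge\frac{KM^2}{2\cdot4^K}-\mathcal O(M). \tag{17}$$

The oracle may choose $c_k=M$. Its prefactors are then $\mathcal O(1)$ unless all $K$ particles lie in $A$. For $|A|<K$, its second moment is at most $K^2M^2(K/n)^K+\mathcal O(M)$. This bounds both $V^\star$ and $|\mu|^2$. There are at most $Kn^{K-1}$ such sets $A$, so the left side of (17) is at most
$$(R+1)\frac{K^{K+3}M^2}n+\mathcal O(M).$$
Dividing by $M^2$ and letting $M\to\infty$ gives $R+1\ge n/(2K^2(4K)^K)$. ∎

### D.3 Corollary 5

The limit of $R_D$ and its attainment by $\hat g$ follow from Theorems 2 and 4 with $\rho=1$ and $\lambda=1/D$.

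For $\mathrm{OVIS}_{\mathrm{MC}}$, apply (12) with $\|b_k\|^2=(1+1/S)\sigma^2$. For $V^\star$, combine (13) with (12) applied to $b_k=\delta_k$. Uniformly over models, as $D\to\infty$,
$$V(g_{\mathrm{MC}})=\Big(1+\frac1S+o(1)\Big)K\sigma^2+K(K-1)X,\qquad V^\star=(1+o(1))K\sigma^2+K(K-1)X .$$
Since $X\ge0$, the ratio is at most $1+1/S+o(1)$.

To attain this value, let $\log w(z)$ be the first coordinate of $z$. Then $\sigma>0$ and $\sup|\Phi_J|<\infty$ do not depend on $D$, while $X\le\sup|\Phi_J|^2\sqrt\lambda\to0$. ∎
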